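# The dimension limit of chi-squared *p*-values and of model selection in Legendre exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the exponential family of densities on $[0,1]$ generated by the first $m$ Legendre polynomials, and a sample of size $n$ from a fixed member $f$ of it. The selection criteria studied by Mielniczuk and Wojtyś (2014) refer likelihood ratio statistics in this family to chi-squared distributions. We ask how fast $m$ may grow before the resulting numbers cease to be $p$-values. The test of the true model against the full one turns out to be asymptotically valid if and only if $m=o(n^{4/7})$. Its statistic exceeds the chi-squared prediction by $(f(0)^{-2}+f(1)^{-2})m^4/(192n^2)$, because the family contains densities with exponentially narrow spikes at the extreme observations. We deduce, with exact constants, how long a nested list of models can be for the $p$-value criteria and Schwarz's rule to stay consistent. For a search over all subsets, we show that beyond $m=n^{2/3}$ the penalty needed per parameter is $m^3/n^2$, up to a factor $n^{o(1)}$.

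**Keywords** Exponential family · Likelihood ratio test · Model selection · $p$-value criterion · Runge phenomenon · Wilks' theorem

## 1 Introduction

Suppose that a density on $[0,1]$ is estimated by choosing among the exponential families spanned by subsets of the first $m$ Legendre polynomials. The minimal and maximal $p$-value criteria (mPVC and MPVC) of Pokarowski and Mielniczuk (2011) make this choice by turning likelihood ratio statistics into chi-squared tail probabilities. Mielniczuk and Wojtyś (2014) proved that, with a penalty $a_n$ per parameter, both are consistent for growing $m$. For the Legendre system they need $m=o(n^{1/4})$, together with $m\log m=o(a_n+\log n)$ for mPVC and $m\log m=o(a_n)$ for MPVC. They remark that some restriction is needed, since the criteria rest on Wilks' theorem. This suggests a question: at what dimension do the tail probabilities stop being $p$-values, and what becomes of the criteria afterwards?

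The expected answer is $n^{2/3}$. Portnoy (1988) proved Wilks' theorem for exponential families of dimension $o(n^{2/3})$, under uniform moment conditions which polynomials do not satisfy. The same exponent occurs for tests of a mean vector (He et al. 2021), in logistic regression (Chardon et al. 2026) and for empirical likelihood (Shen and Xu 2026). The classical theory of the Legendre family stops earlier. Barron and Sheu (1991) require $m=o(n^{1/3})$, and Kallenberg and Ledwina (1995) treat Schwarz's rule for $m=o((n/\log n)^{1/3})$.

Here we show that the exponent is $4/7$. Let $W_m$ be the likelihood ratio statistic of the full model against the true density $f$. For $m\to\infty$ with $m\le n^{1-\eta}$, Theorem 1 gives

$$W_m=m+\sqrt{2m}\,Z_n+(1+o_P(1))\,c_f\frac{m^4}{n^2},\qquad c_f=\frac{f(0)^{-2}+f(1)^{-2}}{192},\tag{1}$$

where $Z_n$ is asymptotically standard normal. Theorems 2 and 3 draw the consequences for selection. For example, under uniformity Schwarz's rule on the nested list of Ledwina (1994) is consistent up to $m\sim(96n^2\log n)^{1/3}$ and inconsistent beyond it.

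The last term of (1) comes from the Runge phenomenon. A polynomial $T$ of degree $m/2$ can vanish at the observations nearest to an endpoint, be negligible at all the others, and yet reach the size $\exp(cm^2/n)$ between its zeros. Then $e^{-T^2}$ has exponentially narrow spikes. These can be raised at almost no cost in mass, so that about $m^2/n$ observations each gain about $m^2/n$ in log-likelihood.

Such growth is well known for deterministic grids (Coppersmith and Rivlin 1992; Adcock et al. 2019). Its description by a constrained equilibrium measure is due to Rakhmanov (1996); see also Kuijlaars (2023). We borrow this description, and we write the measure as a mixture of arcsine laws in the manner of Buyarov and Rakhmanov (1999). The contribution here is to determine its effect on the likelihood, with matching bounds that also keep the chi-squared part accurate to $o(\sqrt m)$.

Section 2 contains the definitions and auxiliary lemmas. The main results are stated and proved in Sect. 3, and the lemmas are proved in the Appendix.

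## 2 Selection criteria in Legendre families and auxiliary results

### 2.1 Selection criteria

Let $b_0\equiv1,b_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. For $\underline i\subset\mathrm{full}=\{1,\dots,m\}$, let $\mathcal M_{\underline i}$ consist of the densities proportional to $\exp\sum_{j\in\underline i}\theta_jb_j$. Given an iid sample $X_1,\dots,X_n\sim f$, put

$$\Lambda_{0,\underline i}=2\sup_{h\in\mathcal M_{\underline i}}\sum_{i=1}^n\log h(X_i),\qquad\Lambda_{\underline i,\mathrm{full}}=\Lambda_{0,\mathrm{full}}-\Lambda_{0,\underline i}.$$

Let $p(x\mid\nu)=\mathbb P(\chi^2_\nu>x)$ and $\ell(x\mid\nu)=-2\log p(x\mid\nu)$. The criteria mPVC, MPVC and BIC (Schwarz 1978) maximize, respectively,

$$\ell(\Lambda_{0,\underline i}\mid|\underline i|)-2a_n|\underline i|,\qquad-\ell(\Lambda_{\underline i,\mathrm{full}}\mid m-|\underline i|)-2a_n|\underline i|,\qquad\Lambda_{0,\underline i}-|\underline i|\log n.$$

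By convention, $\ell=\log n$ for the empty model in mPVC and $\ell=0$ for the full model in MPVC. The maximum is taken either over all subsets or over the *nested list* $\{1,\dots,d\}$, $0\le d\le m$.

The function $\ell$ increases in $x$ and decreases in $\nu$. The ratio of $p(x\mid\nu)$ to the $\chi^2_\nu$ density is $\int_0^\infty(1+y/x)^{\nu/2-1}e^{-y/2}dy$. Hence $\partial_x\ell\le1$ for $\nu\ge2$, and for $x\ge2\nu$

$$\partial_x\ell\ge\tfrac12,\qquad\ell(x\mid\nu)=x-(\nu-2)\log\tfrac x2+2\log\Gamma(\tfrac\nu2)+O(1).\tag{2}$$

### 2.2 Likelihood ratio and basic assumptions

We use the following assumptions.

- (A1) $f$ is positive and Lipschitz on $[0,1]$.
- (A2) $m\le n^{1-\eta}$ for a fixed $\eta\in(0,1/4]$.
- (A3) $\log f$ is a polynomial and $m=m_n\to\infty$.
- (A4) $0\le a_n=o(n)$. For mPVC, $f\not\equiv1$. For MPVC, $a_n\to\infty$.

Under (A3), $\underline t$ denotes the smallest model on the list that contains $f$, and $d_0=|\underline t|$.

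Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. Let $\Pi_{\underline i}=\operatorname{span}\{b_j:j\in\underline i\cup\{0\}\}$ and define

$$W_{\underline i}=2\sup\Big\{\sum_ig(X_i):g\in\Pi_{\underline i},\ \int e^gdP=1\Big\}=2\sup_{g\in\Pi_{\underline i}}\Big\{\sum_ig(X_i)-n\int(e^g-1)\,dP\Big\}.\tag{3}$$

The two forms agree by optimization over the constant term of $g$. For $\underline i=\{1,\dots,d\}$ we write $\Pi_d$ and $W_d$. Under (A3), Wilks' theorem in fixed dimension gives $W_{\underline t}=O_P(1)$, and

$$\Lambda_{\underline t,\mathrm{full}}=W_m-W_{\underline t},\qquad\Lambda_{0,\underline i}-\Lambda_{0,\underline t}\le W_{\underline i\cup\underline t}.\tag{4}$$

Call $g\in\Pi_m$ *admissible* if $\int e^gdP=1$ and $\sum_ig(X_i)\ge0$. Only admissible $g$ matter in the first supremum in (3).

Fix $0<\varepsilon\le\eta/200$ and put $L=n^\varepsilon$. Constants $c,C$ depend only on $f,\eta,\varepsilon$. All estimates hold for large $n$, uniformly in $m$.

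We identify $x=\sin^2(u/2)$ with its angle $u\in[0,\pi]$, so that $\Pi_m$ consists of the cosine polynomials of degree at most $m$. Put $\langle u\rangle=\min(u,\pi-u)$. In the angle, $P$ has a Lipschitz density $w(u)\asymp\langle u\rangle$. The classical bounds for Legendre polynomials (Szegő 1975, Sect. 7.3) read

$$b_j(u)^2\le C\min(j+1,\,1/\langle u\rangle).\tag{5}$$

Markov's derivative bound states that $\sup_I|g'|\le2m^2|I|^{-1}\sup_I|g|$ for $g\in\Pi_m$ and any $x$-interval $I$. Integrating $e^g$ near its maximum, we get

$$\max g\le C\log n+\log(1+\max g-\min g)\quad\text{whenever }\int e^gdP=1.\tag{6}$$

For $0<\sigma\le\pi$ and $l\in\mathbb N$ define the window

$$R_{\sigma,l}(t)=\Big(\frac{\sin((2j+1)t/2)}{(2j+1)\sin(t/2)}\Big)^{2l},\qquad j=\lceil5/\sigma\rceil.$$

It is a nonnegative trigonometric polynomial of degree at most $17l/\sigma$. Its Fourier coefficients are nonnegative with sum 1, and $R_{\sigma,l}(t)\le e^{-2l}$ for $\sigma\le|t|\le\pi$.

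Finally, let $\Omega$ be the event that the points $0,1,X_1,\dots,X_n$ are at least $n^{-3}$ apart (in $x$) and that

$$|nP_n(I)-nP(I)|\le C\big(\sqrt{nP(I)\log n}+\log n\big)\quad\text{for all intervals }I.\tag{7}$$

Bernstein's inequality and a union bound give $\mathbb P(\Omega^c)=O(1/n)$.

### 2.3 Auxiliary lemmas

Assumptions (A1) and (A2) are in force in this subsection. For a kernel $H$, let $\|H\|$ be its norm in $L^2(P\times P)$ and $\bar H$ its version centred in both arguments. Put

$$Z(H)=\frac1{n\sqrt{2m}}\sum_{i\ne j}\bar H(X_i,X_j),\qquad\text{so that}\quad\mathbb EZ(H)^2\le\|H\|^2/m.\tag{8}$$

**Lemma 1** *Let $m\to\infty$, and let $K$ be the kernel of an orthogonal projection of rank $m$ or $m+1$ in $L^2(P)$ with $K(u,u)\le Cm/\langle u\rangle$. Then $Z(K)\Rightarrow N(0,1)$.*

In Lemmas 2–4 we assume $m\ge\sqrt n/L$ and use the scales

$$k=1+\frac{m^2}n,\qquad r=L\Big(\sqrt k+\frac{km^2}{n^2}\Big),\qquad\kappa=\lceil L^2k\rceil,\qquad\delta=\frac{L^3k}m.$$

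The edge zone is $E=\{\langle u\rangle<L\delta\}$. It overlaps the bulk $F=\{\langle u\rangle\ge\delta/2\}$. We have

$$L\delta\le2L^4n^{-\eta},\qquad m/(n\delta)\le L^{-3},\qquad nP(E)\le CL^{10}k.\tag{9}$$

The logarithmic height of a spike at $x$ will be

$$U(x)=\int_0^{m/2}2\operatorname{arsinh}\sqrt{\frac{\operatorname{dist}(x,I_s)}{|I_s|}}\,ds,\qquad I_s=\Big[\Big(\frac s{2nf(0)}\Big)^2,\ 1-\Big(\frac s{2nf(1)}\Big)^2\Big].$$

It vanishes outside $S=[0,1]\setminus I_{m/2}$, and $\langle u\rangle\le Cm/n$ on $S$. Put $\Delta_m=c_fm^4/n^2$ and $N=\lfloor m/2\rfloor$.

**Lemma 2** (i) *We have $0\le U\le Ck$, $|U(x)-U(y)|\le Cm|x-y|^{1/2}$ and $2n\int U\,dP=\Delta_m(1+O(m^2/n^2))$.*

(ii) *On $\Omega$, for each $N'\in\{N,N+1\}$ there are a set $Y$ of $N'$ observations, including all those in $S$, and a polynomial $\omega$ of degree $N'$ with zero set $Y$, such that*

$$e^{U(x)-r}\operatorname{dist}(x,Y)\le|\omega(x)|\le e^{U(x)+r}\operatorname{dist}(x,Y),\qquad x\in[0,1].$$

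**Lemma 3** *On $\Omega$, every admissible $g$ satisfies*

$$g(X_i)\le U(X_i)+4r\ \text{ for all }i,\qquad\|g\|_\infty\le e^\kappa,\qquad\sup_F|g|\le2n^2.$$

The next lemma replaces the empirical process in the bulk by bounded functions. Let $(e_j)_{j\ge0}$ be the orthonormal cosine basis of $L^2[0,\pi]$, and put

$$K_0(u,v)=\frac{\sum_{j\le m}e_j(u)e_j(v)}{\sqrt{w(u)w(v)}},\qquad\chi(u)=\min\Big(1,\frac{\langle u\rangle}{L\delta}\Big)^{4/\varepsilon},\qquad\chi_0=\chi\,\mathbb 1\{\langle u\rangle\ge\delta\}.$$

The kernel $K_0$ satisfies the conditions of Lemma 1.

**Lemma 4** *There are random functions $\xi_+,\xi_-$ vanishing off $F$, and a random $g_0\in\Pi_m$, such that with probability $1-O(1/L)$:*

(i) $|\xi_\pm|\le\chi/2$;

(ii) *$\|g_0-\xi_-\|_\infty\le1/n$, and $\big|\int g\chi_0\,d(P_n-P)-\int g\xi_+\,dP\big|\le1/n$ for all $g\in\Pi_m$ with $\|g\|_\infty\le e^\kappa$;*

(iii) *each of $n\int\xi_+^2dP$, $n\int\xi_-^2dP$ and $n\int\xi_-\,d(P_n-P)$ equals $m+\sqrt{2m}\,Z(K_0)+O(L^5k)$;*

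(iv) $n\big|\int\xi_\pm^3dP\big|+n\int\xi_\pm^4dP\le L^2k$.

The last lemma is needed only for model selection.

**Lemma 5** *There are $C_1,c_1>0$, depending only on $f$, such that with probability tending to 1:*

(i) *$W_{\underline i}\le|\underline i|\,(C_1\log n+L^{13}m^3/n^2)$ for all $\underline i\subset\mathrm{full}$;*

(ii) *under (A3), $\Lambda_{0,\underline i}\le\Lambda_{0,\underline t}-c_1n$ for all $\underline i$ with $|\underline i|\le d_0$ and $f\notin\mathcal M_{\underline i}$.*

## 3 Main results

### 3.1 Expansion of the likelihood ratio and validity of *p*-values

**Theorem 1** *Assume (A1). There are $c>0$ and random variables $Z_{n,m}$ such that, for large $n$ and all $1\le m\le n^{1-\eta}$,*

$$\mathbb P\Big(\big|W_m-m-\sqrt{2m}\,Z_{n,m}-\Delta_m\big|>n^{-c}(\sqrt m+\Delta_m)\Big)\le n^{-c}.$$

*Moreover $\mathbb EZ_{n,m}^2\le2$, and $Z_{n,m_n}\Rightarrow N(0,1)$ whenever $m_n\to\infty$.*

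*Proof* Let $\phi(q)=q\log q-q+1$. We use Young's inequality

$$gq\le\phi(q)+e^g-1\qquad(q\ge0)\tag{10}$$

and, for $|y|\le1/2$, the expansions

$$\phi(1+y)=\tfrac12y^2-\tfrac16y^3+O(y^4),\qquad e^y-1-y=\tfrac12y^2+\tfrac16y^3+O(y^4).\tag{11}$$

*Small degrees.* Let $m<\sqrt n/L$, so that $\Delta_m=O(L^{-4})$. Let $K$ be the kernel of the projection in $L^2(P)$ onto $\{g\in\Pi_m:\int g\,dP=0\}$, and take $Z_{n,m}=Z(K)$. By (5),

$$K(u,u)\le C\sum_{j\le m}b_j(u)^2\le C\min(m^2,m/\langle u\rangle),$$

so Lemma 1 applies.

The polynomial $\xi=n^{-1}\sum_iK(\cdot,X_i)$ satisfies $\int g\xi\,dP=\int g\,d(P_n-P)$ for $g\in\Pi_m$. At each point its summands and its variance are $O(L^{-2})$. Bernstein's inequality on a grid of mesh $n^{-C}$ therefore gives $\|\xi\|_\infty\le1/2$ with probability $1-O(1/n)$. On this event, bound $W_m$ above by (10) with $q=1+\xi$, and below by taking $g=\xi$ in (3). This yields

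$$\Big|W_m-n\int\xi^2dP\Big|\le Cn\int|\xi|^3dP.$$

Since $\iint|K|^3\,dP\,dP\le\int K(u,u)^2dP\le Cm^2\log n$, Rosenthal's inequality gives

$$n\,\mathbb E\int|\xi|^3dP\le\frac C{\sqrt n}\int K(u,u)^{3/2}dP+\frac{Cm^2\log n}n\le\frac{C\sqrt m}L.$$

Finally, $n\int\xi^2dP=\sqrt{2m}\,Z(K)+n^{-1}\sum_iK(X_i,X_i)$. The last term has mean $m$ and variance $O(L^{-2}\log n)$. Markov's inequality completes this case.

From now on $m\ge\sqrt n/L$ and $Z_{n,m}=Z(K_0)$. Put

$$Q=m+\sqrt{2m}\,Z(K_0),\qquad\mathcal R=rL^{10}k.$$

Separating the cases $\sqrt k\ge L^{12}$ and $\sqrt k<L^{12}$, we get $\mathcal R\le2k^2/L+L^{47}\le C(\sqrt m+\Delta_m)/L$. The variance of $\sum_iU(X_i)$ is at most $Ck^2nP(S)\le Ck^3$. Hence, by Lemma 2(i), $2\sum_iU(X_i)=\Delta_m+O(\mathcal R)$ with probability $1-O(1/L)$.

It remains to prove that

$$W_m=Q+2\sum_iU(X_i)+O(\mathcal R)\tag{12}$$

on the intersection of $\Omega$ with the event of Lemma 4. There $E$ contains $O(L^{10}k)$ observations, by (7) and (9).

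*Upper bound.* Let $g$ be admissible. As $0\le1-\chi_0\le\mathbb 1_E$, Lemma 3 gives

$$\sum_i(1-\chi_0(X_i))\,g(X_i)\le\sum_iU(X_i)+O(\mathcal R).$$

By Lemmas 3 and 4(ii),

$$\sum_i\chi_0(X_i)\,g(X_i)=n\int g\,(\chi_0+\xi_+)\,dP+O(1).$$

On $\{\langle u\rangle<\delta\}$ the integrand vanishes off $F$. On the rest of that set, $|g|\le2n^2$ and $|\chi_0+\xi_+|\le n^{-4}$. We may therefore replace $\chi_0+\xi_+$ by $q=(\chi+\xi_+)\mathbb 1\{\langle u\rangle\ge\delta\}$. This function takes values in $[0,3/2]$ and equals $1+\xi_+$ off $E$. By (10), (11) and Lemma 4,

$$n\int gq\,dP\le n\int\phi(q)\,dP=n\int\phi(1+\xi_+)\,dP+O(nP(E))=\frac Q2+O(\mathcal R).$$

Adding the two parts gives the upper bound in (12).

*Lower bound.* Take $Y$ and $\omega$ from Lemma 2(ii) with $N'=N$, and let $T=e^{-2r}\omega$. Then $T^2\in\Pi_m$. At each observation either $T=0$, or $U=0$ and $|T|\le e^{-r}$. Thus

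$$\sum_iT(X_i)^2\le1,\qquad|T(x)|\ge e^{U(x)-3r}\operatorname{dist}(x,Y).\tag{13}$$

Next we construct a polynomial which raises the spikes. If two angles differ by at most $L/m$ and one of them lies in $S$, the corresponding points $x$ differ by at most $CL^2k/m^2$. By Lemma 2(i), $U$ therefore changes by at most $C_0r$ over any angular distance $L/m$.

Let $h\in\Pi_m$ be the convolution on the circle of the even function $(U-(C_0+4)r)_+$ with $R_{L/m,\lfloor L/17\rfloor}$, normalized to have integral 1. The normalized window has mass at most $(2m+1)e^{-2\lfloor L/17\rfloor}\le n^{-3}$ outside $[-L/m,L/m]$. Consequently

$$(U-Cr)_+\le h\le(U-4r)_++1,\qquad h\le1/n\ \text{ off }E.\tag{14}$$

Combining (13), (14) and the inequality $ae^{-a^2y^2}\le\min(a,1/y)$, we obtain

$$e^{h-T^2}\le e+e^{1-r}\min\{e^\kappa,\,1/\operatorname{dist}(x,Y)\}.$$

The minimum has Lebesgue integral at most $2N(1+\kappa)$, and $r\ge L$. Hence $\int_Ee^{h-T^2}dP\le eP(E)+1/n$.

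Now let $g=g_0+h-T^2$. By the preceding bounds and Lemma 4(i), (ii),

$$\sum_ig(X_i)\ge n\int\xi_-\,dP_n+\sum_iU(X_i)-O(\mathcal R),\qquad n\int e^gdP\le n\int e^{\xi_-}dP+O(\mathcal R).$$

The second form of (3) gives

$$\frac{W_m}2\ge\sum_iU(X_i)+n\int\xi_-\,d(P_n-P)-n\int(e^{\xi_-}-1-\xi_-)\,dP-O(\mathcal R).$$

By (11) and Lemma 4(iii), (iv), the two integral terms equal $Q$ and $Q/2$ up to $O(\mathcal R)$. This proves (12). $\square$

**Corollary 1** (validity of $p$-values) *Assume (A3), with no restriction on the growth of $m$.*

(i) *If $m^{7/2}/n^2\to\tau<\infty$, then $(\Lambda_{\underline t,\mathrm{full}}-m)/\sqrt{2m}\Rightarrow N(c_f\tau/\sqrt2,\,1)$.*

(ii) *If $m^{7/2}/n^2\to\infty$, then $p(\Lambda_{\underline t,\mathrm{full}}\mid m-d_0)\to0$ in probability.*

*In particular, this $p$-value is asymptotically uniform if and only if $m=o(n^{4/7})$.*

*Proof* For $m\le n^{0.9}$ use Theorem 1, (4) and the normal limit of $\chi^2_\nu$. For $n^{0.9}<m<2n$ we have $W_m\ge W_{\lfloor n^{0.9}\rfloor}\ge cn^{1.6}$ with probability tending to 1. For $m\ge2n$, the log-densities $\text{const}-a\prod_i(x-X_i)^2$ with $a\to\infty$ show that $W_m=\infty$. The last assertion follows by passing to subsequences. $\square$

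*Remark 1* For $f\equiv1$ the corollary concerns the likelihood ratio version of Neyman's smooth test, and $\Delta_m=m^4/(96n^2)$. This term equals one standard deviation of $\chi^2_m$ at $m\approx4.07\,n^{4/7}$. Its accuracy in small samples is not examined here.

### 3.2 Selection from the nested list

Define the effective price of a parameter by

$$\pi_n=\begin{cases}2a_n+\frac13\log n&\text{for mPVC},\\2a_n&\text{for MPVC},\\\log n&\text{for BIC}.\end{cases}$$

Also let $\pi_n(d)=2a_n+\log(n/d)-C$ for mPVC, with $C$ large enough, and $\pi_n(d)=\pi_n$ for the other two criteria.

**Lemma 6** *Assume (A2)–(A4). With probability tending to 1, each criterion strictly prefers $\underline t$*

(a) *to every $\underline i$ with $|\underline i|\le d_0$ and $f\notin\mathcal M_{\underline i}$;*

(b) *to every $\underline i$ with $|\underline i|=d>d_0$ and $W_{\underline i\cup\underline t}<(d-d_0)\pi_n(d)$.*

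**Theorem 2** *Assume (A2)–(A4) and let $\gamma_n=c_fm^3/n^2$. The following holds for each of the three criteria.*

(i) *If $\liminf\gamma_n/\pi_n>1$, then with probability tending to 1 the criterion strictly prefers the full model to $\underline t$. It is thus inconsistent on every list containing the full model.*

(ii) *If $\limsup\gamma_n/\pi_n<1$, then the criterion is consistent on the nested list.*

*Proof* (i) Here $\gamma_n\to\infty$. By Theorem 1, $y:=\Lambda_{\underline t,\mathrm{full}}=(1+o_P(1))m\gamma_n$, which settles BIC. For MPVC, (2) and Stirling's formula give

$$\ell(y\mid m-d_0)=y-m\log(y/m)+O_P(m)=(1+o_P(1))m\gamma_n,$$

and this exceeds $2a_nm$ with probability tending to 1.

For mPVC, $\Lambda_{0,\underline t}/n$ has a positive limit in probability, and $m\ge n^{2/3}$. Hence $\Lambda_{0,\mathrm{full}}/m\le Cn^{1/3}\gamma_n$ with probability tending to 1. By (2),

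$$\ell(\Lambda_{0,\mathrm{full}}\mid m)-\ell(\Lambda_{0,\underline t}\mid d_0)=y-m\log\frac{\Lambda_{0,\mathrm{full}}}m+O_P(m)\ge m\big\{(1-o_P(1))\gamma_n-\tfrac13\log n\big\},$$

which again exceeds $2a_nm$.

(ii) Since $m^3=O(n^2\pi_n)$, we have $\pi_n(d)\ge(1-o(1))\pi_n$ uniformly in $d\le m$. Choose $\beta>0$ with $(1+\beta)\limsup\gamma_n/\pi_n<1-3\beta$.

Consider the positive integers of the form $\lfloor m(1+\beta)^{-j}\rfloor$, $j\ge0$. There are $O(\log n)$ of them, and their reciprocals have a bounded sum. Also $\mathbb P(\sqrt{2d}\,Z_{n,d}>d\sqrt{\pi_n})\le4/(d\pi_n)$ and $\Delta_d\le d\gamma_n$. By Theorem 1, with probability tending to 1 all these integers $d$ satisfy

$$W_d\le d\,\{2+\sqrt{\pi_n}+(1+n^{-c})\gamma_n\}.$$

As $W_d$ is nondecreasing in $d$, it follows that $W_d\le(1-3\beta)\pi_nd$ for all $d\le m$. This implies the condition of Lemma 6(b) for $d>d_0/\beta$. For the finitely many remaining $d>d_0$, the condition follows from $W_d=O_P(1)$ and $\pi_n\to\infty$. Lemma 6(a) excludes $d<d_0$. $\square$

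*Remark 2* The critical dimension of Schwarz's rule is thus $(n^2\log n/c_f)^{1/3}$. That of the unscaled mPVC is smaller by the factor $3^{1/3}$. Part (i) also covers the greedy criteria of Mielniczuk and Wojtyś (2014), whose lists end with the full model.

### 3.3 Selection from all subsets

**Theorem 3** *Assume (A2)–(A4). There is $C_2$, depending only on $f$, such that mPVC and MPVC over all subsets are consistent whenever, for some fixed $\beta>0$,*

$$a_n\ge C_2\log n+n^\beta\,m^3/n^2.$$

*Proof* Take $\varepsilon<\beta/13$. If $|\underline i|=d>d_0$, then $|\underline i\cup\underline t|\le(2d_0+1)(d-d_0)$. Hence Lemma 5(i) verifies the condition of Lemma 6(b) for all such $\underline i$ at once. Every other $\underline i\ne\underline t$ falls under Lemma 6(a). $\square$

*Remark 3* A logarithmic penalty therefore suffices for $m\le n^{2/3-\beta}$. By Theorem 2(i), it fails for $m\ge n^{2/3+\beta}$, where the required penalty is $n^{o(1)}m^3/n^2$. The factor $n^{o(1)}$ is left undetermined, and the term $C_2\log n$ is not claimed to be minimal.

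## Appendix

*Proof of Lemma 1* Let $\sigma=\sqrt{m/n}$ and $K'=K\,\mathbb 1\{\langle u\rangle,\langle v\rangle\ge\sigma\}$. Since $\int K(u,v)^2dP(v)=K(u,u)$, we have $\|K-K'\|^2\le Cm\sigma=o(m)$. By (8) it suffices to treat $H=\bar K'$.

This kernel has operator norm at most 1, and $\|H\|^2\sim m$. Hence its operator square satisfies $\|H\circ H\|^2=O(m)$. From $K(u,v)^2\le\{K(u,u)^2+K(v,v)^2\}/2$ we get

$$\iint H^4\,dP\,dP\le C\int_{\langle u\rangle\ge\sigma}K(u,u)^3dP\le Cm^3/\sigma=o(nm^2).$$

By Theorem 1 of Hall (1984), for a symmetric centred kernel the condition $\|H\circ H\|^2+n^{-1}\iint H^4=o(\|H\|^4)$ implies $\sum_{i\ne j}H(X_i,X_j)/(\sqrt2\,n\|H\|)\Rightarrow N(0,1)$. $\square$

*Proof of Lemma 2* (i) The first two bounds hold because $\operatorname{arsinh}$ is 1-Lipschitz. Up to a factor $1+O(m^2/n^2)$, the left part of $S$ contributes to $\int U\,dP$ the amount

$$f(0)\int_0^{m/2}\frac43\Big(\frac s{2nf(0)}\Big)^3ds=\frac{m^4}{384\,n^3f(0)^2}.$$

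The right part is symmetric.

(ii) Let $\mu_s$ be the arcsine law on $I_s$ and $\mu=\int_0^{m/2}\mu_s\,ds$. The classical formula

$$\int\log|x-y|\,d\mu_s(y)=\log\frac{|I_s|}4+2\operatorname{arsinh}\sqrt{\frac{\operatorname{dist}(x,I_s)}{|I_s|}}$$

shows that $\int\log|x-y|\,d\mu(y)=U(x)+\lambda$, with $\lambda$ independent of $x$. For $x\le1/2$, integration in $s$ shows that $\mu$ has density

$$\mu'(x)=\big(1+O(x+m^2/n^2)\big)\,\frac{2nf(0)}\pi\arcsin\min\Big(1,\frac m{4nf(0)\sqrt x}\Big),$$

and a symmetric formula holds for $x\ge1/2$.

Let $S'\supset S$ be the set of points within $C'm^2/n^2$ of an endpoint, where $C'$ is large. Then $\mu'\le nf/2$ off $S'$. On $S'$ we have $\mu'\le(1+O(m^2/n^2))nf$, with equality on $S$. Put $r_0=(r/L)\log n$. By (7) and $nP(S')\le Ck$,

$$\mu(I)-nP_n(I)\le Cr_0\ \text{ for all intervals }I,\qquad|\mu(I)-nP_n(I)|\le Cr_0\ \text{ if }I\subset S.\tag{15}$$

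Scan the observations from left to right, and keep $X_i$ if fewer than $\mu[0,X_i]$ observations have been kept so far. The number kept in $[0,x]$ is at most $\mu[0,x]+1$. It is at least $\mu[0,x]-Cr_0$, by (15) applied to the interval from the last rejected observation (or from 0) to $x$.

By (15) again, only $O(r_0)$ observations in $S$ were rejected. Add them. Then add or delete $O(r_0)=o(m)$ observations in $[1/4,3/4]$ to obtain exactly $N'$ points. The resulting set $Y$ satisfies $\sup_x|\#(Y\cap[0,x])-\mu[0,x]|\le Cr_0$.

The function $\varphi(y)=\log\max(|x-y|,n^{-3}/2)$ has supremum norm and total variation $O(\log n)$. Integration by parts and $\mu'\le Cn$ give

$$\sum_{y\in Y}\varphi(y)=U(x)+\lambda+O(r_0\log n).$$

Only the point of $Y$ nearest to $x$ can lie closer than $n^{-3}/2$ to it. The sum therefore differs from $\log\{\prod_{y\in Y}|x-y|/\operatorname{dist}(x,Y)\}$ by $O(\log n)$. As $r_0\log n=o(r)$, we can take $\omega=e^{-\lambda}\prod_{y\in Y}(x-y)$. $\square$

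*Proof of Lemma 3* Use Lemma 2(ii) with $N'=N+1$. It gives $|\omega'(y)|\ge e^{-r}$ on $Y$. Lagrange interpolation then yields, for $A\in\Pi_N$,

$$|A(x)|\le(N+1)\,e^{U(x)+2r}\max_i|A(X_i)|.$$

Let $M=\max g\ge0$. Admissibility implies $0\le M-g(X_i)\le nM$. By Lukács' theorem (Szegő 1975, Sect. 1.21), a polynomial of degree at most $2N+1$ which is nonnegative on $[0,1]$ equals $xA^2+(1-x)B^2$ with $A,B\in\Pi_N$. Apply this to $M-g$. On $\Omega$, both $A^2$ and $B^2$ are at most $n^4M$ at the observations. Hence

$$0\le M-g(x)\le Me^{2U(x)+5r}.\tag{16}$$

Inserting this in (6) gives $M\le C(k+r)\le n$. It follows that $\|g\|_\infty\le e^\kappa$ and $|g(X_i)|\le n^2$.

On the interval of length $n^{-3}$ centred at $X_i$ we have $U\le U(X_i)+1$. There (16) and two applications of Markov's derivative bound give $|g''|\le e^{2U(X_i)+6r}$. On the side of $X_i$ where $g'(X_i)(x-X_i)\ge0$, we thus have $g\ge g(X_i)-1/2$ over a length $e^{-U(X_i)-3r}$. Since $\int e^gdP=1$, this forces $g(X_i)\le U(X_i)+4r$.

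Finally let $u_0\in F$. The trigonometric polynomial $\psi(u)=g(u)R_{\delta/4,\kappa}(u-u_0)$ has degree at most $2m$. Within $\delta/4$ of $\pi\mathbb Z$ we have $|\psi|\le e^{-\kappa}$. By (7) and (9), every other point of the circle lies within $1/(4m)$ of plus or minus the angle of an observation, where $|\psi|\le n^2$. Bernstein's bound $\|\psi'\|_\infty\le2m\|\psi\|_\infty$ gives $\|\psi\|_\infty\le n^2+\|\psi\|_\infty/2$. Hence $|g(u_0)|\le2n^2$. $\square$

*Proof of Lemma 4* For $\langle v\rangle\ge\delta$ let $R=R_{\langle v\rangle/2,\kappa}$. Its degree is $J=J(v)\le34\kappa/\langle v\rangle=o(m)$. With $D_j(t)=(2\pi)^{-1}\sum_{|l|\le j}e^{\mathrm ilt}$, put

$$V_\pm(u,v)=(D_{m\pm J}R)(u-v)+(D_{m\pm J}R)(u+v)=\sum_{j\ge0}\alpha_j^\pm(v)\,e_j(u)e_j(v).$$

The properties of the window give the following facts.

- All $\alpha_j^\pm$ lie in $[0,1]$, and $\alpha_j^\pm=\mathbb 1\{j\le m\}$ for all but $2J$ indices.
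- We have $\alpha_j^+=1$ for $j\le m$, and $\alpha_j^-=0$ for $j>m$.
- We have $|V_\pm|\le C\min(m,|u-v|^{-1})$ everywhere, and $|V_\pm|\le Cme^{-2\kappa}$ for $|u-v|>\langle v\rangle/2$.

For $\langle v\rangle\ge\delta$ and $|u-v|\le\langle v\rangle/2$ define

$$A_+(u,v)=\chi_0(v)\frac{V_+(u,v)}{w(u)},\qquad A_-(u,v)=\chi_0(v)\frac{V_-(u,v)}{w(v)},$$

and let $A_\pm=0$ otherwise. Put $\xi_\pm(u)=\int A_\pm(u,v)\,d(P_n-P)(v)$. Define $g_0$ like $\xi_-$, but without the restriction on $|u-v|$. The second and third facts prove (ii).

On the support of $A_\pm$ we have $u\in F$, $\langle u\rangle\asymp\langle v\rangle$ and $\chi(u)\asymp\chi(v)$. Therefore

$$|A_\pm(u,v)|\le\frac{C\chi(u)}{\langle u\rangle}\min\Big(m,\frac1{|u-v|}\Big),\qquad\int|A_\pm|\,dP(u)+\int|A_\pm|\,dP(v)\le C\log n.\tag{17}$$

(i) Write $\xi_\pm=\sum_i\zeta_i$, where $\zeta_i(u)=\{A_\pm(u,X_i)-\mathbb EA_\pm(u,X_i)\}/n$. On $F$ put $\rho=m/(n\langle u\rangle)\le2L^{-3}$. By (17), $|\zeta_i|\le C\chi\rho$ and $\sum_i\mathbb E\zeta_i^2\le C\chi^2\rho$. Bernstein's inequality gives $\mathbb P(|\xi_\pm(u)|>\chi(u)/4)\le2e^{-cL^3}$.

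On $F$, the functions $\xi_\pm/\chi$ differ by $o(1)$ from functions with Lipschitz constant $n^C$, obtained by dropping the restriction on $|u-v|$. A union bound over a grid of polynomial size proves (i).

(iii) Let $\tilde A=A_\pm\sqrt{w(u)w(v)}$ and $D(u,v)=\sum_{j\le m}e_j(u)e_j(v)$. For $v\notin E$ and $|u-v|\le\langle v\rangle/2$,

$$\tilde A=V_\pm\cdot\{1+O(|u-v|/\langle v\rangle)\}.$$

Parseval's identity and the three facts above show that, for $v\notin E$, each of

$$\int\tilde A^2du-D(v,v),\qquad\tilde A(v,v)-D(v,v),\qquad\int(\tilde A-D)^2du$$

is $O(\kappa/\langle v\rangle)$. For $v\in E$ each is $O(m)$. Integrating in $v$ and using $mL\delta=L^4k$, we find that

$$\|A_\pm\|^2-m,\qquad\int A_\pm(v,v)\,dP(v)-m,\qquad\|A_\pm-K_0\|^2$$

are all $O(L^4k)$.

Each quantity in (iii) equals $\sqrt{2m}\,Z(H)+n^{-1}\sum_i\bar H(X_i,X_i)$, where $H$ is one of the kernels $A_+^*A_+$, $A_-^*A_-$, $A_-$. As $K_0$ is a projection, in every case

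$$\|H-K_0\|=O(L^4k),\qquad\int H(v,v)\,dP(v)=m+O(L^4k).$$

Moreover $|H(v,v)|\le Cm\langle v\rangle^{-1}\mathbb 1\{\langle v\rangle\ge\delta\}$, so $n^{-1}\sum_iH(X_i,X_i)$ has variance $O(k\log n)$. By (17), $|\bar H-H|\le C\log^2n$. Now (iii) follows from (8) and Chebyshev's inequality.

(iv) Drop the sign. The bounds on $\zeta_i$ give $|\mathbb E\xi^3|+\mathbb E\xi^4\le C\rho^2$, and $n\int_F\rho^2dP\le Ck\log n$. It remains to bound the variance of $\int\xi^3dP$.

Let $\xi_{(i)}=\xi-\zeta_i$, which is independent of $\zeta_i$. By (17), both $\int|\zeta_i|\,dP$ and $\mathbb E|\zeta_i(u)|$ are at most $C\log n/n$. The Cauchy–Schwarz inequality gives

$$\mathbb E\Big(\int(\xi^3-\xi_{(i)}^3)\,dP\Big)^2\le\frac{C\log n}n\,\mathbb E\int(\xi_{(i)}^4+\zeta_i^4)|\zeta_i|\,dP\le\frac{C\log^2n}{n^2}\int_F\rho^2dP.$$

By the Efron–Stein inequality, $\operatorname{Var}(n\int\xi^3dP)\le Ck\log^3n$. Markov's inequality proves (iv). $\square$

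*Proof of Lemma 5* By monotonicity in $m$ we may assume $m\ge\sqrt n$; at $m=\lceil\sqrt n\rceil$ the term $L^{13}m^3/n^2$ tends to 0. Let $d=|\underline i|\ge1$, and let $g=\sum_j\theta_jb_j\in\Pi_{\underline i}$ have coefficient vector $\theta$.

*Small models.* By (5), $g(u)^2\le Cd\|\theta\|^2/\langle u\rangle$. For small $c$, the set $\{\langle u\rangle\ge c/d\}$ therefore carries at least half of $\int g^2dx=\|\theta\|^2$, and $|g|\le Cd\|\theta\|$ on it. Also $e^y-1-y\ge c\min(y^2,|y|)$. By Bernstein's inequality, $\max_{j\le m}|\int b_j\,d(P_n-P)|\le C\sqrt{\log n/n}$ with probability tending to 1. On this event

$$\sum_ig(X_i)-n\int(e^g-1)\,dP\le C\sqrt{dn\log n}\,\|\theta\|-cn\min(\|\theta\|^2,\|\theta\|/d).\tag{18}$$

For $d\le n^{1/3}/L$ the right side is at most $Cd\log n$, which proves (i) for these $d$.

For (ii), apply (18) to $g=\log(h/f)\in\Pi_{\underline i\cup\underline t}$ with $h\in\mathcal M_{\underline i}$. Here the dimension is bounded and $\|\theta\|$ is bounded away from 0, so the right side is at most $-c'n$.

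*An inequality for sparse sums.* We claim that

$$\sup_F|g|\le2n^2\quad\Longrightarrow\quad\log\|g\|_\infty\le C(1+d\delta)\log^2n.\tag{19}$$

This is a Legendre analogue of the Turán–Nazarov inequality (Nazarov 1993). We prove it by random selection of coordinates, a device familiar from Rudelson (1999).

Let $G=(\int_{F^c}b_jb_l\,dx)_{0\le j,l\le m}$, with columns $G_j$. Then $0\le G\le I$, and $\|G_j\|^2\le G_{jj}\le C\delta$ by (5). Put each $j$ independently into a set $\mathcal J$ with probability $\alpha=C'\delta\log n$, which tends to 0.

The matrix Bernstein inequality (Tropp 2012, Theorem 1.4) concerns a sum of independent centred symmetric matrices of size $m+1$. If each has norm at most $a$, and the sum of their expected squares has norm at most $v$, then the largest eigenvalue of the sum exceeds $s$ with probability at most $(m+1)\exp\{-s^2/(2v+2as/3)\}$. For the matrices $(1-\alpha^{-1}\mathbb 1\{j\in\mathcal J\})G_jG_j^T$ we can take $a=v=C\delta/\alpha$.

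Let $\theta_{j^*}$ be a coefficient of largest modulus. For large $C'$, there is consequently a realization of $\mathcal J$ with

$$G^2\le\frac I4+\frac1\alpha\sum_{j\in\mathcal J}G_jG_j^T,\qquad|\mathcal J\cap(\underline i\cup\{0\})|\le10\alpha(d+1),\qquad j^*\notin\mathcal J.$$

The operator $\mathcal Lg=-(x(1-x)g')'$ satisfies $\mathcal Lb_j=j(j+1)b_j$. Put

$$\tilde g=\prod_{j\in\mathcal J\cap(\underline i\cup\{0\})}\big(\mathcal L-j(j+1)\big)\,g.$$

Its coefficient vector $\tilde\theta$ vanishes on $\mathcal J$, and $\|\tilde\theta\|\ge|\theta_{j^*}|$. Markov's derivative bound on the interval $F$ gives $\sup_F|\tilde g|\le B:=2n^2(Cm^4)^{10\alpha(d+1)}$. Hence

$$\|(I-G)\tilde\theta\|^2\le\tilde\theta^T(I-G)\tilde\theta=\int_F\tilde g^2dx\le B^2.$$

Since $\tilde\theta$ vanishes on $\mathcal J$, it follows that

$$\tfrac12\|\tilde\theta\|^2-B^2\le\|G\tilde\theta\|^2\le\tfrac14\|\tilde\theta\|^2+\frac1\alpha\sum_{j\in\mathcal J}(G\tilde\theta)_j^2\le\tfrac14\|\tilde\theta\|^2+\frac{B^2}\alpha.$$

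Thus $\theta_{j^*}^2\le8B^2/\alpha$. As $\|g\|_\infty\le Cm^{3/2}|\theta_{j^*}|$, this proves (19).

*Large models.* Let $d>n^{1/3}/L$, work on $\Omega$, and let $g\in\Pi_{\underline i}$ be admissible. Lemma 3, (19) and (6) give $\max g\le C(1+d\delta)\log^2n$. Both $nP(F^c)$ and $nP_n(F^c)$ are $O(L^6k)$. Therefore

$$\sum_{X_i\notin F}g(X_i)\le L^7k(1+d\delta).$$

The deterministic set $\{g\in\Pi_{\underline i}:\int e^gdP=1,\ \sup_F|g|\le2n^2\}$ contains a $1/n$-net for the norm $\sup_F|\cdot|$ with at most $(5n^3)^{d+1}$ elements. Each element satisfies $\mathbb E\exp\sum_{X_i\in F}g(X_i)\le e^{nP(F^c)}$. Take a union bound over the nets and over the at most $m^d$ models of each size $d$. With probability tending to 1, all admissible $g$ in all these models satisfy

$$\sum_{X_i\in F}g(X_i)\le nP(F^c)+10d\log n+1.$$

Put $\gamma=m^3/n^2$. Then $k\delta\le4L^3\gamma$ and $k\le2dL\gamma^{2/3}$. Altogether

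$$W_{\underline i}\le d\,\{21\log n+CL^8\gamma^{2/3}+CL^{10}\gamma\}.$$

Since $L^8\gamma^{2/3}\le1+L^{12}\gamma$, part (i) follows. $\square$

*Proof of Lemma 6* For BIC both parts are immediate from (4) and Lemma 5(ii). All statements below hold with probability tending to 1.

Consider mPVC. Here $x=\Lambda_{0,\underline t}\asymp n$, so (2) applies at $x$ for all $\nu\le m$. In case (a), Lemma 5(ii) and (2) show that the value of $\ell$ for $\underline i$ is smaller than that for $\underline t$ by at least $cn$. The penalties differ by $o(n)$. In case (b) we have $d\ge2$. By (4), $\partial_x\ell\le1$ and (2),

$$\begin{aligned}\ell(\Lambda_{0,\underline i}\mid d)-\ell(x\mid d_0)&\le W_{\underline i\cup\underline t}-(d-d_0)\log\frac x2+2\log\frac{\Gamma(d/2)}{\Gamma(d_0/2)}+O(1)\\&\le W_{\underline i\cup\underline t}-(d-d_0)\{\log(n/d)-C\}.\end{aligned}$$

The last step uses $\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$. Under the condition in (b), the result is smaller than $2a_n(d-d_0)$.

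Consider MPVC, and let $x=\Lambda_{\underline t,\mathrm{full}}$. By Theorem 1, $x\le n^2$. In case (a), Lemma 5(ii) and (2) give

$$\ell(\Lambda_{\underline i,\mathrm{full}}\mid m-|\underline i|)\ge\ell(x+c_1n\mid m-d_0)-O(\log n)\ge\ell(x\mid m-d_0)+\tfrac14c_1n-O(\log n),$$

which again outweighs the penalties. In case (b), monotonicity in $\nu$, $\partial_x\ell\le1$ and (4) give

$$\ell(\Lambda_{\underline i,\mathrm{full}}\mid m-d)\ge\ell(\Lambda_{\underline i,\mathrm{full}}\mid m-d_0)\ge\ell(x\mid m-d_0)-W_{\underline i\cup\underline t}.$$

This includes $\underline i=\mathrm{full}$, for which the first two terms vanish. $\square$

## References

- Adcock B, Platte RB, Shadrin A (2019) Optimal sampling rates for approximating analytic functions from pointwise samples. IMA J Numer Anal 39:1360–1390
- Barron AR, Sheu CH (1991) Approximation of density functions by sequences of exponential families. Ann Stat 19:1347–1369
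- Buyarov VS, Rakhmanov EA (1999) Families of equilibrium measures in an external field on the real axis. Sb Math 190:791–802
- Chardon H, Pathak R, Zhivotovskiy N (2026) Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507
- Coppersmith D, Rivlin TJ (1992) The growth of polynomials bounded at equally spaced points. SIAM J Math Anal 23:970–983
- Hall P (1984) Central limit theorem for integrated square error of multivariate nonparametric density estimators. J Multivar Anal 14:1–16
- He Y, Meng B, Zeng Z, Xu G (2021) On the phase transition of Wilks' phenomenon. Biometrika 108:741–748
- Kallenberg WCM, Ledwina T (1995) Consistency and Monte Carlo simulation of a data driven version of smooth goodness-of-fit tests. Ann Stat 23:1594–1608
- Kuijlaars ABJ (2023) Extremal polynomials on the $n$-grid. J Approx Theory 288:105875
- Ledwina T (1994) Data-driven version of Neyman's smooth test of fit. J Am Stat Assoc 89:1000–1005
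- Mielniczuk J, Wojtyś M (2014) $P$-value model selection criteria for exponential families of increasing dimension. Metrika 77:257–284
- Nazarov FL (1993) Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. Algebra i Analiz 5(4):3–66
- Pokarowski P, Mielniczuk J (2011) P-values of likelihood ratio statistics for consistent model selection and testing. Unpublished manuscript, as cited by Mielniczuk and Wojtyś (2014)
- Portnoy S (1988) Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. Ann Stat 16:356–366
- Rakhmanov EA (1996) Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. Sb Math 187:1213–1228
- Rudelson M (1999) Random vectors in the isotropic position. J Funct Anal 164:60–72
- Schwarz G (1978) Estimating the dimension of a model. Ann Stat 6:461–464
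- Shen X, Xu L (2026) An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418
- Szegő G (1975) Orthogonal polynomials, 4th edn. American Mathematical Society, Providence
- Tropp JA (2012) User-friendly tail bounds for sums of random matrices. Found Comput Math 12:389–434
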